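# Approximate Spectral Clustering, One Eigenvector at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittens, Kambadur and Boutsidis showed that randomized subspace iteration, started from exactly $k$ Gaussian vectors, recovers the $k$ eigenvectors used in spectral clustering up to an orthogonal transformation and a small error. Their proof, and the shorter one of Boutsidis and Magdon-Ismail, rest on tail bounds for the largest and smallest singular values of Gaussian matrices. We give a short, self-contained proof that needs neither bound. It treats each eigenvector separately, and the resulting estimate is a one-dimensional integral. With the same number of iterations, it bounds the error in a stronger norm and with a smaller failure probability.

## 1 Introduction

Suppose we want the top eigenvector $u_1$ of a symmetric matrix, and we run the power method from a Gaussian vector $\sum_i z_iu_i$. The unwanted components shrink geometrically relative to the first one. The main danger is that the single number $z_1$ is close to zero, and the chance of this is easy to bound.

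Spectral clustering [10, 16] calls for $k$ eigenvectors. Gittens, Kambadur and Boutsidis [4] approximate them by iterating a block of $k$ Gaussian vectors, and their main theorem says how many iterations suffice. In the usual analyses of this method, a $k\times k$ Gaussian matrix takes the place of $z_1$. One must then show that this matrix is far from singular in all directions at once, which is where random matrix theory enters.

We show that the one-vector argument is enough. For each of the $k$ wanted eigenvectors, some combination of the starting vectors has no component along the other $k-1$. The remaining components of this combination are still independent Gaussians, so the block method contains $k$ runs of the ordinary power method. Truncating their errors and adding them up proves the theorem of [4].

## 2 Spectral clustering: the exact embedding

Given points $x_1,\dots,x_n\in\mathbb R^d$, a bandwidth $\tau>0$ and a number of clusters $1\le k<n$, the baseline algorithm of [4], adapted from [10], is as follows.

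**Exact Spectral Clustering:**

1. Set $W_{ij}=e^{-\|x_i-x_j\|^2/\tau}$ for $i\ne j$, and $W_{ii}=0$.
2. Set $\tilde W=D^{-1/2}WD^{-1/2}$, where $D$ is diagonal and holds the row sums of $W$.
3. Compute the matrix $Y=[u_1,\dots,u_k]$ of the top $k$ eigenvectors of $\tilde W$.
4. Run $k$-means on the rows of $Y$.

Here $u_1,\dots,u_n$ is an orthonormal eigenbasis with $\tilde Wu_i=\lambda_iu_i$. It is ordered so that the singular values $\sigma_i=|\lambda_i|$ are nonincreasing.

Thus "top" refers to absolute value. This is the meaning used in the proof in [4], which identifies the span of $Y$ with the dominant singular subspace. Section 8 shows that the theorem would be false for the ordering by signed value.

## 3 Main result

The algorithm of [4] keeps the first two steps and replaces the last two.

**Approximate Spectral Clustering:**

3. Draw $S\in\mathbb R^{n\times k}$ with i.i.d. standard Gaussian entries. For an integer $p\ge0$, form
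$$B=(\tilde W\tilde W^T)^p\tilde WS=\tilde W^{2p+1}S,$$
and let $\tilde Y\in\mathbb R^{n\times k}$ hold the left singular vectors of $B$.
4. Run $k$-means on the rows of $\tilde Y$.

### 3.1 Approximation bound

As in [4], the bound is meaningful only when $\sigma_k>\sigma_{k+1}$, so we assume this. If $\sigma_{k+1}=0$, the condition below is read as $p\ge0$.

**Theorem 1.** *Let $\varepsilon,\delta>0$, and let*
$$p\ \ge\ \frac{\ln\left(4\varepsilon^{-1}\delta^{-1}k\sqrt n\right)}{2\ln(\sigma_k/\sigma_{k+1})}.$$
*With probability at least $1-0.4\,\delta$, there is an orthogonal $Q\in\mathbb R^{k\times k}$ such that*
$$\|Y-\tilde YQ\|_2^2\ \le\ \|Y-\tilde YQ\|_F^2\ \le\ 2\varepsilon^2.$$

Theorem 3 of [4] has the same hypothesis and concludes that $\|Y-\tilde YQ\|_2^2=O(\varepsilon^2)$ with probability at least $1-e^{-n}-2.35\delta$. Theorem 1 therefore contains it. In both results $Q$ depends on $S$. Our proof, in Sections 6 and 7.1, uses nothing about $\tilde W$ beyond its symmetry.

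## 4 Related work

**The Gittens, Kambadur and Boutsidis result [4].** The original proof derives an exact formula for $\|YY^T-\tilde Y\tilde Y^T\|_2$ from a perturbation identity involving pseudo-inverses. It estimates this formula with two imported theorems: the Davidson–Szarek bound on the norm of a Gaussian matrix [3], and the Sankar–Spielman–Teng bound on its smallest singular value [14]. A rank inequality and a Procrustes argument then lead from projectors to $Y-\tilde YQ$.

**The Boutsidis and Magdon-Ismail proof [2].** The simplest earlier route that we know is Appendix A of [2]. The later version [1] of [4] quotes the lemma proved there. This proof replaces the exact formula by a QR factorization and singular value inequalities. It still needs the theorem on distances between subspaces [5, Theorem 2.6.1], both random matrix theorems, and, to reach the main theorem of [4], the Procrustes step. Of these ingredients we keep only the Procrustes step, which we prove in one display.

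**Other analyses of subspace iteration.** Hardt and Price [7] track the tangent of the largest principal angle and bound its initial value by extreme singular values of Gaussian matrices. Saibaba [13], building on [6], bounds all the angles through the pseudo-inverse of a Gaussian block, and his probabilistic bounds assume oversampling. Wang and Townsend [18] find the exact distribution of the largest angle using hypergeometric functions of matrix argument. These works obtain finer or more general conclusions than ours, with heavier tools.

**Sources of our argument.** The individual ideas below are known.

- Assigning to each wanted eigenvector a starting vector with no component along the other wanted ones is the classical deterministic analysis of Rutishauser [11]; see also Saad [12, Chapter 5].
- Conditioning on all rows but one and taking their unit normal is standard in the study of invertibility of random matrices [14, 17].
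- Integrating a bounded error function over a single Gaussian coordinate is how the one-vector randomized power method is analyzed; see [9] and [8, Section 3.1].
- Truncation is the usual device for sums of heavy-tailed variables.
- The matrix $Q$ is the Procrustes solution [15], as in [4, Lemma 7].

Our contribution is the observation that together these give the iteration count of [4] without any estimate on the singular values of a random matrix. We have not found this argument in the literature.

## 5 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2\le\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. Put
$$q=2p+1,\qquad r=(\sigma_{k+1}/\sigma_k)^q.$$
The columns of $\tilde Y$ are orthonormal, and their span contains the range of $B$. For $j\le k$, let $d_j$ be the distance from $u_j$ to that span, so that $d_j^2=1-\|\tilde Y^Tu_j\|^2$.

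### 5.1 Gaussian variables

The coordinates of a standard Gaussian vector in any fixed orthonormal basis are independent $N(0,1)$ variables. Also, the density of $z\sim N(0,1)$ is at most $1/\sqrt{2\pi}<0.4$. Hence, for every $a\ge0$,
$$\mathbb E\min\{1,a^2/z^2\}\ \le\ 0.4\int_{-\infty}^{\infty}\min\{1,a^2/t^2\}\,dt\ =\ 1.6\,a.\tag{1}$$

## 6 Proof of Theorem 1

The first lemma reduces the theorem to a bound on the distances $d_j$.

**Lemma 2.** *There is an orthogonal $Q\in\mathbb R^{k\times k}$ with $\|Y-\tilde YQ\|_F^2\le2\sum_{j\le k}d_j^2$.*

*Proof.* Take an SVD $\tilde Y^TY=U\,\mathrm{diag}(s_1,\dots,s_k)V^T$ and set $Q=UV^T$. Since $0\le s_i\le1$,
$$\|Y-\tilde YQ\|_F^2=2k-2\,\mathrm{Tr}(Q^T\tilde Y^TY)=2k-2\sum_i s_i\le2k-2\sum_i s_i^2.$$
Finally, $\sum_i s_i^2=\|\tilde Y^TY\|_F^2=\sum_j(1-d_j^2)$. ∎

The second lemma, proved in Section 7.1, concerns a single eigenvector.

**Lemma 3.** *For every $j\le k$ and $\varepsilon>0$,*
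$$\mathbb E\min\{1,d_j^2/\varepsilon^2\}\ \le\ 1.6\,r\sqrt n/\varepsilon.$$

To combine them, suppose that $\sum_jd_j^2>\varepsilon^2$. Then $\sum_j\min\{1,d_j^2/\varepsilon^2\}\ge1$, because either some term equals $1$ or no term is truncated. Markov's inequality and Lemma 3 give
$$\mathbb P\Big\{\sum_{j\le k}d_j^2>\varepsilon^2\Big\}\ \le\ \sum_{j\le k}\mathbb E\min\{1,d_j^2/\varepsilon^2\}\ \le\ \frac{1.6\,rk\sqrt n}{\varepsilon}.$$
The hypothesis on $p$ gives $r\le(\sigma_{k+1}/\sigma_k)^{2p}\le\varepsilon\delta/(4k\sqrt n)$, so this probability is at most $0.4\,\delta$. Outside this event, Lemma 2 yields $\|Y-\tilde YQ\|_F^2\le2\varepsilon^2$. ∎

## 7 Analysis of Subspace Iteration

### 7.1 Proof of Lemma 3

The vectors $g_i=S^Tu_i$, $1\le i\le n$, are independent standard Gaussian vectors in $\mathbb R^k$. Fix $j\le k$. Choose a unit vector $c\in\mathbb R^k$ that is orthogonal to the $k-1$ vectors $g_i$ with $i\le k$, $i\ne j$, and depends on those vectors only. (For example, apply Gram–Schmidt to them followed by the standard basis, discard zero vectors, and take the last output.)

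Put $z_i=g_i^Tc=u_i^TSc$. By the choice of $c$,
$$Sc=z_ju_j+\sum_{i>k}z_iu_i.\tag{2}$$
The unit vector $c$ is independent of $(g_j,g_{k+1},\dots,g_n)$. Conditioning on $c$ therefore shows that $z_j,z_{k+1},\dots,z_n$ are independent $N(0,1)$ variables.

Now apply $\tilde W^q$ to (2). We have $\lambda_j\neq0$, and $z_j\ne0$ almost surely, so the range of $B$ contains
$$\frac{Bc}{\lambda_j^qz_j}=u_j+\frac1{z_j}\sum_{i>k}\Big(\frac{\lambda_i}{\lambda_j}\Big)^qz_iu_i.$$
Since $|\lambda_i/\lambda_j|^q\le r$ for $i>k$, it follows that
$$\frac{d_j}{\varepsilon}\le\frac a{|z_j|},\qquad\text{where}\quad a=\frac r\varepsilon\Big(\sum_{i>k}z_i^2\Big)^{1/2}.$$
The variable $a$ is independent of $z_j$, and $\mathbb Ea\le(\mathbb Ea^2)^{1/2}\le r\sqrt n/\varepsilon$. Applying (1) conditionally on $a$ gives
$$\mathbb E\min\{1,d_j^2/\varepsilon^2\}\le1.6\,\mathbb Ea\le1.6\,r\sqrt n/\varepsilon.\qquad∎$$

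The proof of Theorem 1 is now complete. The vectors $c$ for different $j$ are dependent, but this does no harm, since we only add expectations. The truncation is what preserves the iteration count. Without it, the bound $a^2/z_j^2$ has infinite mean whenever $r>0$. A union bound over the events $a/|z_j|>1/\sqrt k$ would give $k^{3/2}$ in place of $k$.

### 7.2 A sharper bound for rectangular matrices

This subsection is not needed for Theorem 1. It shows that the same method also recovers the intermediate result of [4], which has $\sqrt{kn}$ in place of $k\sqrt n$. The extra idea, testing against a Gaussian direction, comes from Sankar, Spielman and Teng [14].

Let $A\in\mathbb R^{m\times n}$ have rank at least $k$, and let $Y\Sigma_kV_k^T$ be its rank-$k$ truncated SVD. Define $r$ from the singular values of $A$, with $\sigma_{k+1}=0$ if the rank is $k$. Put $M=(AA^T)^pA$, and let $\tilde Y\in\mathbb R^{m\times k}$ hold the left singular vectors of $MS$.

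**Theorem 4.** *For every $\varepsilon>0$,*
$$\mathbb P\big\{\|(I-\tilde Y\tilde Y^T)Y\|_F>\varepsilon\big\}\le3.2\,r\sqrt{kn}/\varepsilon.$$

*Proof.* Let $R=(I-\tilde Y\tilde Y^T)Y/\varepsilon$, and fix a nonzero $x\in\mathbb R^k$. The vector $w=V_k\Sigma_k^{-q}x$ satisfies $Mw=Yx$ and $\|w\|\le\sigma_k^{-q}\|x\|$.

Extend $w/\|w\|$ to an orthonormal basis of $\mathbb R^n$ whose first $k$ vectors span the range of $V_k$. In this basis, the construction of (2) gives $Sc=zw/\|w\|+h$. Here $z\sim N(0,1)$, and $h$ is an independent standard Gaussian vector in the orthogonal complement of the range of $V_k$.

The range of $MS$ thus contains $Yx+\|w\|Mh/z$, and $\|Mh\|\le\sigma_{k+1}^q\|h\|$. So $\|Rx\|\le r\|x\|\|h\|/(\varepsilon|z|)$, and (1) gives
$$\mathbb E_S\min\{1,\|Rx\|^2\}\le1.6\,r\sqrt n\,\|x\|/\varepsilon.$$
Averaging over a standard Gaussian $x$ independent of $S$, we get
$$\mathbb E_S\mathbb E_x\min\{1,\|Rx\|^2\}\le1.6\,r\sqrt{kn}/\varepsilon.\tag{3}$$

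Next, fix $S$ with $\|R\|_F>1$. Let $\rho_1,\dots,\rho_k$ be the singular values of $R$. Then $\|Rx\|^2=\sum_i\rho_i^2\xi_i^2$ with $\xi_i\sim N(0,1)$. The weights $\theta_i=\rho_i^2/\|R\|_F^2$ sum to one and satisfy $\theta_i\le\rho_i^2$. Since $t\mapsto\min\{1,t\}$ is nondecreasing and concave,
$$\mathbb E_x\min\{1,\|Rx\|^2\}\ge\sum_i\theta_i\,\mathbb E\min\{1,\xi_i^2\}=1-\sqrt{\frac2{\pi e}}>\frac12,$$
where the equality follows by integration by parts. The left side of (3) is therefore at least $\frac12\mathbb P\{\|R\|_F>1\}$. ∎

Together with Lemma 2, this shows that Theorem 1 holds with $\sqrt{kn}$ in place of $k\sqrt n$, with failure probability at most $0.8\,\delta$.

It also implies Corollary 8 of [4], whose hypotheses give $\varepsilon<1$ and $r\le\varepsilon\delta/(4\sqrt{kn})$. The matrix $MS$ has rank $k$ almost surely, so $\tilde Y\tilde Y^T$ is the projector onto its range. By Theorem 4 applied with $\varepsilon/2$, with probability at least $1-1.6\,\delta$,
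$$\|YY^T-\tilde Y\tilde Y^T\|_F^2=2\|(I-\tilde Y\tilde Y^T)Y\|_F^2\le\frac{\varepsilon^2}2\le\frac{\varepsilon^2}{1+\varepsilon^2}.$$

## 8 Concluding Remarks

The guarantee of [4] follows from the one-vector power method, the integral (1), Markov's inequality and the Procrustes alignment. Like that guarantee, Theorem 1 compares the two embeddings. To conclude that the clusterings agree, [4] assumes that $k$-means is stable under small perturbations, and we do not address that assumption.

The ordering of eigenvalues by absolute value cannot be dropped. Take the points $-1,0,1$ on the line and $k=2$, and put $\alpha=e^{-1/\tau}$ and $\beta=e^{-4/\tau}<\alpha$. The eigenvalues of $\tilde W$ are
$$\lambda_1=1,\qquad\lambda_2=-\frac\alpha{\alpha+\beta},\qquad\lambda_3=-\frac\beta{\alpha+\beta},$$
so $\sigma_2>\sigma_3$. By Theorem 1, the iteration converges to the span of $u_1$ and $u_2$. This plane is orthogonal to $u_3$, although $\lambda_3$ is the second largest eigenvalue in signed order. Whenever the two orderings select the same $k$ eigenvectors, Theorem 1 applies under either convention.
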